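# Normalized SGD with Inner Momentum in the Convex Regime: Near-Optimal Stochastic Complexity with High Probability

Claude

*Autonomous unpublished manuscript*

**Abstract**

On smooth convex problems, Normalized SGD with a constant step and predetermined mini-batches is provably slower than Clip-SGD. We show that applying momentum before the normalization removes this gap. The method uses one sample per step, constant parameters, and neither clipping nor weight decay. Under a bounded $\alpha$-central moment of the noise, $\alpha\in(1,2]$, it reaches accuracy $\varepsilon$ with probability $1-\delta$ after
$$\tilde{\mathcal O}\left(\frac{LR_0^2}{\varepsilon}+\left(\frac{\sigma R_0}{\varepsilon}\right)^{\frac{\alpha}{\alpha-1}}\right)$$
oracle calls, with polylogarithmic dependence on $1/\delta$. Earlier bounds for Normalized SGD, with or without momentum, contain the product of these two terms. The stochastic term is optimal among first-order methods up to logarithms. The tuning does not use $L$, $\sigma$ or $\alpha$, and an accurate output can be selected from the momentum norms alone. We also prove that the long momentum memory we use is necessary. The analysis rests on a new occupation bound: convexity prevents the momentum from spending much time near the origin, where normalization is singular.

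## 1 Introduction

Optimizers such as Muon (Jordan et al., 2024) average stochastic gradients in a momentum buffer and then discard the scale of the average. Their Euclidean prototype is Normalized SGD with *inner momentum* (Cutkosky and Mehta, 2020). For finding stationary points of non-convex functions, this method has optimal complexity in expectation, even under heavy-tailed noise (Hübler et al., 2024; Liu and Zhou, 2025).

The convex picture has been less favorable. Write
$$\kappa=\frac{LR_0^2}{\varepsilon},\qquad S=\left(\frac{\sigma R_0}{\varepsilon}\right)^{\frac{\alpha}{\alpha-1}}.$$
Clip-SGD needs $\tilde{\mathcal O}(\kappa+S)$ samples. Chezhegov and Gorbunov (2026) proved the bound $\tilde{\mathcal O}(\kappa+\kappa S)$ for mini-batch Normalized SGD, and showed that it is tight for constant steps and non-decreasing batch sizes. For $\alpha=2$, the same product $\kappa S\sim\varepsilon^{-3}$ appears in the analysis of inner momentum by Kovalev (2025).

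These results suggest that normalization has a polynomial price on convex problems. Chezhegov and Gorbunov left the stochastic inner-momentum method open, including whether it admits high-probability guarantees without clipping.

**Our contribution.** We show that inner momentum pays no polynomial price.

- The unmodified method, with batch size one, has high-probability complexity $\tilde{\mathcal O}(\kappa+S)$ (Theorem 1). For bounded variance, this improves $\varepsilon^{-3}$ to $\varepsilon^{-2}$.
- The guarantee holds for an output that is computed without function values or extra samples. The last iterate has the same rate at any fixed confidence level (Theorem 2).
- The memory $1/(1-\beta)$ must be $\Omega(S)$, for every step size and horizon (Theorem 3).

Together with the lower bounds of Chezhegov and Gorbunov, this gives a polynomial separation between momentum and mini-batching. See Table 1.

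## 2 Preliminaries

**Notation.** The norm is Euclidean, and $0/\|0\|=0$. The symbol $\tilde{\mathcal O}$ hides powers of logarithms. In oracle complexities, these powers and the constants may depend on $\alpha$.

**Problem Setup.** We minimize $f:\mathbb R^d\to\mathbb R$, which has a minimizer $x^*$ and minimum value $f^*$. A bound $R_0\ge\|x_0-x^*\|$ is given, with $R_0>0$.

**Assumptions.** We use the setting of Chezhegov and Gorbunov (2026).

**Assumption 1.** *The function $f$ is convex and differentiable.*

**Assumption 2.** *For some $L>0$ and all $x,y$, we have $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.*

These two assumptions imply that $\nabla f$ is $L$-Lipschitz.

**Assumption 3.** *Oracle calls use independent samples, and for some $\alpha\in(1,2]$ and all $x$,*
$$\mathbb E[\nabla f(x,\xi)]=\nabla f(x),\qquad \mathbb E\|\nabla f(x,\xi)-\nabla f(x)\|^\alpha\le\sigma^\alpha .$$

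## 3 Related Works

**Normalized methods in the convex case.** The closest work is Chezhegov and Gorbunov (2026). Besides the results above, it proves an $\Omega(\kappa+\sqrt\kappa S)$ lower bound for constant-step Normalized SGD with arbitrary predetermined batches. It treats inner momentum with exact gradients only.

Kovalev (2025) obtains $\tilde{\mathcal O}(\varepsilon^{-3})$ in expectation under bounded variance, using weight decay or a bounded domain. His analysis also covers star-convex functions and general norms, which ours does not. Mokhtari et al. (2020) obtain the same exponent for stochastic Frank–Wolfe with momentum.

**Normalized methods in the non-convex case.** Cutkosky and Mehta (2021) prove high-probability bounds for normalized momentum combined with clipping. Hübler et al. (2024) and Liu and Zhou (2025) analyze the unclipped momentum method in expectation. These results bound the gradient norm.

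**Robust convex optimization.** Clip-SGD attains $\tilde{\mathcal O}(\kappa+S)$ with high probability, and accelerated clipped methods replace $\kappa$ by $\sqrt\kappa$ (Sadiev et al., 2023; Nguyen et al., 2023). The term $S$ is unavoidable (Nemirovski and Yudin, 1983; Vural et al., 2022). In-expectation bounds for unclipped, unnormalized methods are given by Fatkhullin et al. (2025) and Liu (2026).

**Techniques.** Several ingredients of our proof are known.

- The energy "objective plus momentum norm" comes from the Hamiltonian view of momentum (Maddison et al., 2018; Chen et al., 2024).
- Inequality (6) below, with $z=x^*$ and no noise, is used by Chezhegov and Gorbunov.
- Comparison with past iterates and suffix averaging are due to Zhang (2004) and Shamir and Zhang (2013).
- Lemma 2 is a standard self-normalized bound in the spirit of Catoni (2012).

Our new ingredient is the occupation bound of Lemma 4 and its use in Lemma 5. Its integration over levels resembles the self-improvement of reverse Hölder inequalities (Cruz-Uribe and Neugebauer, 1995).

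## 4 Main Results

### 4.1 Stochastic case

We study Algorithm 6 of Chezhegov and Gorbunov (2026) without changes.

> **Algorithm 1** Normalized SGD with inner momentum
>
> **Input:** $x_0$, step size $\gamma>0$, momentum $\beta\in[0,1)$, $m_{-1}=0$
>
> **for** $k=0,1,\dots$ **do**
>
> $\qquad m_k=\beta m_{k-1}+(1-\beta)\nabla f(x_k,\xi_k)$
>
> $\qquad x_{k+1}=x_k-\gamma\, m_k/\|m_k\|$

Given a budget $K$ and $\delta\in(0,1)$, set
$$\Lambda=\Big\lceil100\ln\frac K\delta\Big\rceil,\quad N=3\Lambda^7,\quad T=\Big\lfloor\frac{K-1}{N}\Big\rfloor,\quad 1-\beta=\frac1{\Lambda T},\quad \gamma=\frac{R_0}{\Lambda^4T}.\tag{1}$$
Up to logarithms, $1-\beta\approx1/K$ and $\gamma\approx R_0/K$. We run $NT+1\le K$ iterations.

For $0\le i<N$, *window* $i$ consists of the steps $iT+1,\dots,(i+1)T$. The output is the average over the window in which the momentum is smallest:
$$\hat\imath\in\arg\min_{i}\ \max_{iT\le k\le(i+1)T}\|m_k\|,\qquad \hat x=\frac1T\sum_{k=\hat\imath T+1}^{(\hat\imath+1)T}x_k.\tag{2}$$
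Define
$$r_K=\frac{LR_0^2}{K}+\frac{\sigma R_0}{K^{\frac{\alpha-1}{\alpha}}}.$$

**Theorem 1.** *Let Assumptions 1–3 hold and let $K>9\Lambda^8$. With probability at least $1-\delta$, Algorithm 1 with parameters (1) satisfies*
$$\min_{k\le NT+1}\big(f(x_k)-f^*\big)\le9\Lambda^{21}r_K\qquad\text{and}\qquad f(\hat x)-f^*\le108\Lambda^{30}r_K .$$
*In particular, for $\varepsilon\le LR_0^2$, accuracy $\varepsilon$ is reached with $\tilde{\mathcal O}(\kappa+S)$ oracle calls.*

**Theorem 2.** *Under the conditions of Theorem 1, with probability at least $1-\delta$ the last iterate satisfies*
$$f(x_{NT+1})-f^*\le\frac{36\Lambda^{21}}{\delta}\,r_K .$$

**Remark 1.** If $K\le9\Lambda^8$, the starting point already satisfies these bounds. We absorbed constants into powers of $\Lambda$ to shorten the proof. The theorems identify the polynomial rate and are not a practical tuning rule.

**Key proof highlights.** The usual analysis treats $m_k$ as an estimate of $\nabla f(x_k)$, with error of order
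$$\frac{L\gamma}{1-\beta}+\sigma(1-\beta)^{\frac{\alpha-1}{\alpha}}.$$
Making both terms smaller than $\varepsilon/R_0$ forces $R_0/\gamma\gtrsim\kappa S$. Under (1), the iterate can travel almost $R_0$ within one memory length, so $m_k$ need not resemble the current gradient.

We instead follow the energy $f(x_{k+1})-f^*+\frac{\gamma}{1-\beta}\|m_k\|$. Noise feeds this energy at a rate proportional to $\|m_k\|^{1-\alpha}$, so we must bound the time that the momentum spends near zero.

Convexity gives the following constraint, up to noise: if the momentum norm falls from a level $M$ to nearly zero, its average along the way is at least about $M/2$. We integrate this constraint over all levels against $M^{-3}\,dM$. The result is that the time spent below a level $\lambda$ is at most proportional to $\lambda$, up to logarithms. The constant $1/2$ is exactly what yields this linear bound, which is the one needed at $\alpha=2$. On intervals where noise invalidates the constraint, we bound the energy gain directly. □

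### 4.2 Negative result

The memory in (1) is nearly as long as the whole run. When $S\ge\kappa$, this is necessary for the rate of Theorem 1.

**Theorem 3.** *Let $\varepsilon\le LR_0^2/16$ and $\sigma>0$. There is a one-dimensional problem satisfying Assumptions 1–3 such that, for every $\gamma>0$ and $\beta\in[0,1)$, Algorithm 1 obeys*
$$\mathbb P\{\exists k:\ f(x_k)-f^*\le\varepsilon\}\ge\frac12\quad\Longrightarrow\quad\frac1{1-\beta}\ge\frac{2^{-\frac{3\alpha+1}{\alpha-1}}}{144}\,S .$$

**Table 1:** Oracle complexity on smooth convex problems. CG denotes Chezhegov and Gorbunov (2026), whose lower bounds assume a constant step and predetermined batches.

| Method | Type | Oracle complexity |
|---|---|---|
| Mini-batch Normalized SGD (CG) | Upper, high probability | $\tilde{\mathcal O}(\kappa+\kappa S)$ |
| Same, non-decreasing batches (CG) | Lower | $\Omega(\kappa+\kappa S)$ |
| Same, arbitrary batches (CG) | Lower | $\Omega(\kappa+\sqrt\kappa S)$ |
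| Inner momentum with weight decay, $\alpha=2$ (Kovalev, 2025) | Upper, expectation | $\tilde{\mathcal O}(\kappa+\kappa S+S^{3/2})$ |
| Clip-SGD (Sadiev et al., 2023) | Upper, high probability | $\tilde{\mathcal O}(\kappa+S)$ |
| **Algorithm 1 (Theorem 1)** | Upper, high probability | $\tilde{\mathcal O}(\kappa+S)$ |

## 5 Conclusion

Normalized SGD with inner momentum matches Clip-SGD, up to logarithms, on smooth convex problems with heavy-tailed noise. The known lower bounds therefore reflect the cost of normalizing each mini-batch separately. They do not extend to normalizing a running average.

Several questions remain. Our logarithmic factors are large, and the deterministic term is not accelerated. The proof uses full convexity and the curvature of the Euclidean sphere, so it does not cover star-convex objectives or the spectral normalization of Muon.

## A Auxiliary facts and results

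Appendices A–C assume the conditions of Theorem 1. In particular, $\Lambda\ge100$, $T\ge3\Lambda$ and $\ln(2T)\le\Lambda/100$. We use the following notation.

- $\theta=1-\beta$ and $W=1/\theta=\Lambda T$.
- $g_k=\nabla f(x_k,\xi_k)$, $\zeta_k=g_k-\nabla f(x_k)$ and $G_k=\|\nabla f(x_k)\|$.
- $p_k=m_k/\theta$, $n_k=\|p_k\|$ and $u_k=p_k/n_k$. Thus $p_k=\beta p_{k-1}+g_k$ and $x_{k+1}=x_k-\gamma u_k$.
- $F_k=(f(x_k)-f^*)/\gamma$. The rescaled energy is $H_k=F_{k+1}+n_k$.
- $\bar\sigma=\sigma+L\gamma T^{1-1/\alpha}$ and $M_*=\bar\sigma T^{1/\alpha}$.
- $\nu_k=\|\zeta_k\|^\alpha+\bar\sigma^\alpha$, except that $\nu_k=\|\zeta_k\|^\alpha+M_*^\alpha$ at the first step of each window.
- $\nu(t,s)=\sum_{k=t+1}^s\nu_k$ and $\omega(t,s)=\Lambda\,\nu(t,s)^{1/\alpha}$.
- $B=e^{\Lambda/100}$, so $B\ge K/\delta\ge100$.

A quantity with index $k$ is *predictable* if it is determined by $\xi_0,\dots,\xi_{k-1}$.

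Since $T\ge K/(6\Lambda^7)$ and $R_0=\gamma\Lambda^4T$, we have
$$\gamma M_*=\frac{\sigma R_0}{\Lambda^4T^{1-1/\alpha}}+\frac{LR_0^2}{\Lambda^8T}\le r_K,\qquad \|x_k-x^*\|\le2\gamma NT\quad(k\le NT+1).\tag{3}$$
Also, $L\gamma\ell\le\bar\sigma\ell^{1/\alpha}$ for $\ell\le T$. Hence, whenever $t<k\le s\le t+T$, both $L\gamma(s-t)$ and $\|\zeta_k\|$ are at most $\omega(t,s)/\Lambda$.

**Lemma 1** (One-step inequalities)**.** *There are predictable vectors $v_k$ with $\|v_k\|\le1$ such that, for $k\ge1$,*
$$F_k+n_k\ge F_{k-1}+n_{k-1}-\theta n_{k-1}-\tfrac{L\gamma}2+\langle u_{k-1},\zeta_k\rangle,\tag{4}$$
$$H_k\le H_{k-1}-\theta n_{k-1}+\tfrac{L\gamma}2+\langle v_k,\zeta_k\rangle+\rho_k,\tag{5}$$
*where*
$$\rho_k=\min\Big\{2\|\zeta_k\|,\ \frac{4\|\zeta_k\|^2}{\max\{n_{k-1},G_k\}}\Big\}$$
*and the second entry is $+\infty$ if its denominator vanishes. Moreover, for any $z$, the quantity $V_k=\langle p_k,x_k-z\rangle/\gamma$ satisfies*
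$$V_k\ge\beta V_{k-1}-n_{k-1}+\frac{f(x_k)-f(z)}{\gamma}+\frac{\langle\zeta_k,x_k-z\rangle}{\gamma}.\tag{6}$$

*Proof.* Smoothness gives $F_{k-1}\le F_k+\langle\nabla f(x_k),u_{k-1}\rangle+L\gamma/2$. Combining this with
$$n_k\ge\langle u_{k-1},p_k\rangle=\beta n_{k-1}+\langle u_{k-1},g_k\rangle$$
proves (4).

Smoothness also gives $F_{k+1}\le F_k-\langle\nabla f(x_k),u_k\rangle+L\gamma/2$. Further, $n_k=\beta n_{k-1}\langle u_k,u_{k-1}\rangle+\langle u_k,g_k\rangle$ and $\langle u_k,u_{k-1}\rangle\le1-\frac12\|u_k-u_{k-1}\|^2$. Therefore
$$H_k\le H_{k-1}-\theta n_{k-1}+\tfrac{L\gamma}2+\langle u_k,\zeta_k\rangle-\tfrac{\beta n_{k-1}}2\|u_k-u_{k-1}\|^2 .$$
For any $v_k$ in the unit ball, $\langle u_k-v_k,\zeta_k\rangle\le2\|\zeta_k\|$. For the second entry of $\rho_k$, consider two cases.

- If $G_k\le2n_{k-1}$, take $v_k=u_{k-1}$ and use $\|\zeta_k\|y-\beta n_{k-1}y^2/2\le\|\zeta_k\|^2/(2\beta n_{k-1})$ with $y=\|u_k-u_{k-1}\|$.
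- Otherwise, $w=\beta p_{k-1}+\nabla f(x_k)$ has norm at least $G_k/2$. Take $v_k=w/\|w\|$. Since $p_k=w+\zeta_k$, we have $\|u_k-v_k\|\le2\|\zeta_k\|/\|w\|$.

This proves (5). Finally, $V_k=\beta V_{k-1}-\beta n_{k-1}+\langle g_k,x_k-z\rangle/\gamma$, and convexity gives (6). □

**Lemma 2** (Noise on all intervals)**.** *There is an event $\mathcal E$ of probability at least $1-\delta/10$ on which $\|\zeta_k\|\le\bar\sigma B^4$ for all $k\le NT$, and*
$$\Big|\sum_{k=t+1}^s\langle w_k,\zeta_k\rangle\Big|\le\frac{\omega(t,s)}2\qquad(0\le t<s\le NT)$$
*for each of the four sequences*
$$w_k=u_{k-1},\qquad w_k=v_k,\qquad w_k=\frac{x_k-x_t}{\gamma(s-t)},\qquad w_k=\frac{x_k-x^*}{2\gamma NT}.$$

*Proof.* By Markov's inequality, the first property fails with probability at most $KB^{-4}$.

Fix $t$, $s$, a sign and one of the four sequences. Each sequence is predictable and has norm at most one. Put
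$$Y_k=\pm\langle w_k,\zeta_k\rangle,\qquad Z=\Big(\sum_{k=t+1}^s(|Y_k|^\alpha+\bar\sigma^\alpha)\Big)^{1/\alpha}.$$
For all real $y$, we have $e^{y-|y|^\alpha}\le1+y+|y|^\alpha$. For $|y|\le1$ this follows from $e^y\le1+y+y^2$. For $|y|>1$, the left side is at most $1$ and the right side is at least $1$.

Conditioning step by step gives $\mathbb E\exp(\eta\sum Y_k-\eta^\alpha Z^\alpha)\le1$ for each fixed $\eta>0$. Thus, outside an event of probability $e^{-\Lambda/4}=B^{-25}$,
$$\sum Y_k\le\frac{\Lambda}{4\eta}+\eta^{\alpha-1}Z^\alpha.$$
Apply this to the at most $B$ values $1/\eta=2^j\bar\sigma$ in $[\bar\sigma,\bar\sigma B^6]$. Under the first property, $Z$ lies in this interval, so one of these values is in $(Z/2,Z]$. It gives
$$\sum Y_k\le(\Lambda/4+2)Z\le\omega(t,s)/2.$$
The total failure probability is at most $KB^{-4}+8K^2B^{-24}\le\delta/10$. □

## B Energy Over One Window

Fix a window and shift indices so that its steps are $1,\dots,T$. Nothing is assumed about the state at time $0$.

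**Lemma 3.** *Let $0\le t<b\le T$, $\ell=b-t$ and $\bar n=\max_{t\le k\le b}n_k$. On $\mathcal E$,*
$$F_k-F_t\ge n_t-n_k-\bar n/\Lambda-\omega(t,b)\qquad(t<k\le b),\tag{7}$$
$$\sum_{k=t+1}^b(F_k-F_t)\le\sum_{k=t}^{b-1}n_k+\ell\big(n_b+\bar n/\Lambda+\omega(t,b)\big).\tag{8}$$

*Proof.* For (7), sum (4) and use $\theta\ell\le1/\Lambda$ and Lemma 2.

For (8), sum (6) with $z=x_t$. Here $V_t=0$ and $|V_k|\le\ell n_k$. Hence $V_b\le\ell n_b$ and $\theta\sum_{k=t}^{b-1}V_k\le\ell\bar n/\Lambda$. By Lemma 2, the noise sum has absolute value at most $\ell\,\omega(t,b)$. □

Call an interval $[t,b]$, with $0\le t<b\le T$, *noisy* if
$$\max_{t\le k\le b}n_k\le\Lambda\,\omega(t,b).$$
Let $a_k$ be the largest value of $\Lambda\,\omega(t,k-1)$ over noisy intervals $[t,k-1]$, and let $a_k=0$ if there is none. Define the *effective momentum level* by
$$\lambda_1=M_*,\qquad \lambda_k=\min\big\{M_*,\ \max\{n_{k-1},G_k,a_k\}\big\}\quad(2\le k\le T).$$
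This sequence is predictable.

**Lemma 4** (Occupation bound)**.** *Let $\tau=11/\Lambda$. On $\mathcal E$, for every $\lambda>0$,*
$$\#\{k:\lambda_k\le\lambda\}\le2T\left(\frac{\Lambda\lambda}{M_*}\right)^{1-2\tau}.\tag{9}$$
*Consequently, all $\lambda_k$ are positive and*
$$\bar\sigma^\alpha\sum_{k=1}^T\lambda_k^{1-\alpha}\le\frac{\Lambda^2M_*}{10}.\tag{10}$$

*Proof.* We may assume $\Lambda\lambda<M_*$, since (9) is trivial otherwise. Let $\mathcal Z=\{b:1\le b<T,\ \lambda_{b+1}\le\lambda\}$. We must bound $|\mathcal Z|$.

**Part 1: properties of a time $b\in\mathcal Z$.** By definition, $n_b\le\lambda$ and $G_{b+1}\le\lambda$. Also, every noisy interval $[t,b]$ satisfies $\max_{t\le k\le b}n_k\le\Lambda\omega(t,b)\le\lambda$.

Since $\omega(0,b)\ge M_*>\lambda$, the interval $[0,b]$ is not noisy. Hence $n_t>M_*$ for some $t<b$.

Moreover, $n_{b-1}\le3\lambda$. Indeed, if $n_{b-1}>\lambda$, then $[b-1,b]$ is not noisy, so
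$$\beta n_{b-1}\le n_b+G_{b+1}+L\gamma+\|\zeta_b\|\le2\lambda+\omega(b-1,b)\le2\lambda+n_{b-1}/\Lambda .$$

**Part 2: one level.** Fix $M\in[\Lambda\lambda,M_*]$ and $b\in\mathcal Z$. Let $t=t_M(b)$ be the last time before $b$ with $n_t\ge M$. It exists by Part 1, and $\ell=b-t\ge2$.

On $[t,b]$ we have $\bar n=n_t>\lambda$, so this interval is not noisy. Thus both $\omega(t,b)$ and $n_b$ are at most $n_t/\Lambda$. Substituting (7) into (8) yields
$$(\ell-1)n_t\le2\sum_{t<k<b}n_k+\frac{(5\ell+1)n_t}{\Lambda}.$$
Since $5\ell+1\le11(\ell-1)$ and $n_t\ge M$, we obtain
$$\sum_{t<k<b}\big((1-\tau)M-2n_k\big)\le0.$$

Let $\Omega_M$ be the union of the sets $\{k:t_M(b)<k<b\}$ over $b\in\mathcal Z$. Two such sets are nested if their left endpoints agree. Otherwise they are disjoint, because $n_k<M$ inside each set and $n_k\ge M$ at each left endpoint. Summing over the maximal sets gives
$$\sum_{k\in\Omega_M}\big((1-\tau)M-2n_k\big)\le0.\tag{11}$$

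**Part 3: integration over levels.** The sets $\Omega_M$ increase with $M$. For $k\in\Omega_{M_*}$, put
$$\mu_k=\inf\{M\in[\Lambda\lambda,M_*]:k\in\Omega_M\}.$$
Then $n_k\le\mu_k$. Multiply (11) by $M^{2\tau-3}$ and integrate over $[\Lambda\lambda,M_*]$:
$$\sum_{k\in\Omega_{M_*}}\int_{\mu_k}^{M_*}\big((1-\tau)M-2n_k\big)M^{2\tau-3}\,dM\le0 .$$
Extending one integral to $+\infty$ adds at most $\frac{1-\tau}{1-2\tau}M_*^{2\tau-1}\le1.15\,M_*^{2\tau-1}$. Evaluating the extended integrals gives
$$\sum_{k\in\Omega_{M_*}}\mu_k^{2\tau-1}\left[\frac{1-\tau}{1-2\tau}-\frac{n_k}{(1-\tau)\mu_k}\right]\le1.15\,T M_*^{2\tau-1}.$$
Every bracket is nonnegative, because $n_k\le\mu_k$ and $(1-\tau)^2\ge1-2\tau$. If $k=b-1$ with $b\in\mathcal Z$, then $\mu_k=\Lambda\lambda$ and $n_k\le3\lambda$, so the bracket is at least $0.96$. Keeping only these terms proves (9).

**Part 4: summation.** Letting $\lambda\downarrow0$ in (9) shows that all $\lambda_k$ are positive. Let $\lambda_{(j)}$ be the $j$-th smallest of them. By (9),
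$$\frac{M_*}{\lambda_{(j)}}\le\Lambda\Big(\frac{2T}{j}\Big)^{\frac1{1-2\tau}}\le\frac{3\Lambda T}{j},$$
where we used $\frac{2\tau}{1-2\tau}\ln(2T)\le0.29$. Since $\lambda_k\le M_*$ and $\alpha\le2$,
$$\sum_k(M_*/\lambda_k)^{\alpha-1}\le3\Lambda T(1+\ln T)\le\Lambda^2T/10.$$
This is (10), because $\bar\sigma^\alpha T=M_*^\alpha$. □

**Lemma 5** (Energy bound)**.** *There is a random variable $Q\ge0$, determined by the end of the window, whose conditional expectation given all samples before the window is at most $\Lambda^2M_*$. On $\mathcal E$, it satisfies $\omega(0,T)\le\Lambda Q$ and*
$$H_s+\theta\sum_{k=a}^{s-1}n_k\le H_a+\Lambda^5Q\qquad(0\le a\le s\le T).\tag{12}$$

*Proof.* **Part 1: definition of $Q$.** Put $q_k=\nu_k\lambda_k^{1-\alpha}$. Let $Q$ be the sum of $q_k$ over those $k$ for which
$$\bar\sigma^\alpha\sum_{j\le k}\lambda_j^{1-\alpha}\le\Lambda^2M_*/10.$$
This condition is predictable. The conditional mean of $\nu_k$ is at most $2\bar\sigma^\alpha$, plus $M_*^\alpha$ when $k=1$. Hence the conditional mean of $Q$ is at most $M_*+\Lambda^2M_*/5\le\Lambda^2M_*$.

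From now on we work on $\mathcal E$. By (10), $Q=\sum_{k=1}^Tq_k$. Since $\lambda_k\le M_*\le\nu(0,T)^{1/\alpha}$, we get $Q\ge\nu(0,T)^{1/\alpha}$. This proves $\omega(0,T)\le\Lambda Q$.

Define
$$D_k=H_k-H_{k-1}+\theta n_{k-1}-\tfrac{L\gamma}2-\langle v_k,\zeta_k\rangle .$$
By Lemma 2, the sum of $\frac{L\gamma}{2}+\langle v_k,\zeta_k\rangle$ over $(a,s]$ is at most $\omega(0,T)\le\Lambda Q$. It therefore suffices to prove $\sum_{k=a+1}^sD_k\le\Lambda^5Q/2$.

**Part 2: steps inside noisy intervals.** The union of two intersecting noisy intervals is noisy. Hence the maximal noisy intervals are disjoint. Fix one of them, $[t,b]$, and put $M=\Lambda\omega(t,b)$.

For $k\in(t,b]$, we have $G_k\le n_k+n_{k-1}+\|\zeta_k\|\le3M$. Every noisy interval ending at $k-1$ lies in $[t,b]$, so $a_k\le M$. Thus $\lambda_k\le3M$. This also holds for $k=1$, since then $t=0$ and $M\ge M_*$. Consequently,
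$$\sum_{k=t+1}^bq_k\ge(M/\Lambda^2)^\alpha(3M)^{1-\alpha}\ge\frac{M}{3\Lambda^4}.\tag{13}$$

Now take any $t\le t'<b'\le b$, and let $\bar F_j$ be the average of $F_j,\dots,F_{b'}$. For $t\le j<b'$, inequality (8) on $[j,b']$ gives $\bar F_{j+1}\le F_j+3M$. Equivalently,
$$\bar F_{j+1}-\bar F_j\le\frac{3M}{b'-j+1}.$$
Telescoping yields $F_{b'}\le F_j+3M(1+\ln T)$ for all $t\le j\le b'$.

We also have $F_{b'+1}\le F_{b'}+G_{b'}+L\gamma/2\le F_{b'}+4M$ and $n_{b'}\le M$. Taking $j=t'+1$ gives $H_{b'}-H_{t'}\le(8+3\ln T)M$. The sums of $\theta n_{k-1}$ and of $-\langle v_k,\zeta_k\rangle$ over $(t',b']$ are each at most $M/\Lambda$. Hence
$$\sum_{k=t'+1}^{b'}D_k\le(9+3\ln T)M.\tag{14}$$

**Part 3: the remaining steps.** Suppose that $k$ belongs to none of the sets $(t,b]$ above. By (5), $D_k\le\rho_k$.

If $\lambda_k\le\max\{n_{k-1},G_k\}$, then $\rho_k\le4q_k$, by the inequality $\min\{x,y\}\le x^{2-\alpha}y^{\alpha-1}$.

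Otherwise, we use $\rho_k\le2\|\zeta_k\|\le2\lambda_k+2q_k$. There are two possibilities.

- If $k=1$, then $\lambda_1\le q_1$, so again $\rho_k\le4q_k$.
- If $k>1$, then $\lambda_k\le a_k$. So $k-1$ is the right endpoint of a maximal noisy interval, and $\lambda_k$ is at most that interval's value $M$.

Thus $D_k\le4q_k$ on the remaining steps, apart from one extra term $2M$ for each maximal noisy interval.

**Final conclusion.** Apply (14) to the intersection of $(a,s]$ with each set $(t,b]$, and add the bounds from Part 3. By (13),
$$\sum_{k=a+1}^sD_k\le3\Lambda^4(11+3\ln T)\,Q\le\tfrac12\Lambda^5Q.\qquad\square$$

## C Proofs of the Upper Bounds

We return to the original indices. Fix $A\ge1$ and put
$$\bar Q=AN\Lambda^2M_*,\qquad \bar H=N\Lambda^5\bar Q=9A\Lambda^{21}M_*,\qquad J=\Lambda^2T,\qquad \Gamma=\frac{2\Lambda^2\bar H}{N}\le\frac{\bar H}{100}.$$
A window is *good* if its variable $Q$ is at most $\bar Q$, and *bad* otherwise. By Lemma 5 and Markov's inequality, each window is bad with conditional probability at most $1/(AN)$.

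A time $k\in[0,NT)$ is *regular* if $k\ge J$ and all steps in $(k-J,k]$ lie in good windows. These steps meet at most $2\Lambda^2$ windows. On $\mathcal E$, Lemmas 2 and 5 therefore give, for regular $k$ and $k-J\le a\le s\le k$,
$$H_s+\theta\sum_{j=a}^{s-1}n_j\le H_a+\Gamma,\tag{15}$$
$$\frac1\gamma\Big|\sum_{j=a+1}^s\langle\zeta_j,x_j-x^*\rangle\Big|\le2NT\Lambda^3\bar Q\le\frac{W\bar H}{100}.\tag{16}$$

**Lemma 6** (Descent lemma)**.** *Suppose that $\mathcal E$ holds and at most $\Lambda/10$ windows are bad. Then $H_{k-J}\le\bar H$ for some regular $k$.*

*Proof.* Suppose instead that $H_{k-J}>\bar H$ for every regular $k$. Call a regular time *cooling* if $H_k<0.95H_{k-J}$. Call a time *exceptional* if it is cooling or not regular. We show that exceptional times are rare and that every other step moves toward $x^*$.

**Part 1: exceptional times are rare.** By (3) and $L\gamma\le\bar\sigma$, we have $G_k\le2\bar\sigma K$ and $F_k\le2\bar\sigma K^2$. Together with $\|\zeta_k\|\le\bar\sigma B^4$, this gives $H_k\le\bar\sigma B^7$. Hence
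$$\psi_k=\ln\max\{1,2H_k/\bar H\}\in[0,\Lambda/10].$$

Fix a residue class modulo $J$. It contains $N/\Lambda^2$ times. Apart from its first element, at most $\Lambda/5$ of them are not regular, because each bad window affects at most two.

At a regular time, (15) gives $\psi_k-\psi_{k-J}\le\Gamma/\bar H=2\Lambda^2/N$. At a cooling time, $\psi_k-\psi_{k-J}\le-0.05$. By telescoping, the number $C$ of cooling times in the class satisfies
$$0.05\,C\le\frac\Lambda{10}+\frac\Lambda5\cdot\frac\Lambda{10}+2 .$$
The class therefore has at most $C+1+\Lambda/5\le\Lambda^2/2$ exceptional times. Their total number is $U\le\Lambda^4T/2$, so $\gamma U\le R_0/2$.

**Part 2: the other steps approach $x^*$.** Let $k$ be non-exceptional and put $E=H_{k-J}$. Since $H_k\ge0.95E$ and $\Gamma\le0.01E$, inequality (15) gives
$$\sum_{j=k-J}^{k-1}n_j\le0.06\,WE,\qquad H_j\ge0.94E\quad(k-J\le j\le k),\qquad n_k\le1.01E .$$
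Unroll (6) with $z=x^*$, using $F_j=H_{j-1}-n_{j-1}$:
$$V_k\ge\beta^JV_{k-J}+\sum_{j=k-J+1}^k\beta^{k-j}\Big(H_{j-1}-2n_{j-1}+\frac{\langle\zeta_j,x_j-x^*\rangle}{\gamma}\Big).$$

We have $\beta^J\le e^{-\Lambda}$ and $|V_{k-J}|\le2NTE$, so the first term is at least $-0.01WE$. The weighted noise sum is a convex combination of unweighted suffix sums, so it is at least $-0.01WE$ by (16). The weights add up to $W(1-\beta^J)$. It follows that
$$V_k\ge(0.93-0.12-0.02)WE>\tfrac34Wn_k.$$
In particular $p_k\ne0$, and
$$\|x_{k+1}-x^*\|^2=\|x_k-x^*\|^2-\frac{2\gamma^2V_k}{n_k}+\gamma^2\le\|x_k-x^*\|^2-\gamma^2W .$$

**Part 3: contradiction.** Only exceptional steps can increase the distance to $x^*$. This distance therefore stays at most $R_0+\gamma U\le1.5R_0$. Each exceptional step increases its square by at most $3\gamma R_0$. Summing over all steps gives
$$(NT-U)\gamma^2W\le2.5R_0^2=2.5\gamma^2\Lambda^8T^2 .$$
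Hence $N\le2.5\Lambda^7+\Lambda^4/2$, which contradicts $N=3\Lambda^7$. □

**Proof of Theorem 1.** We use an elementary fact. Suppose that adapted variables $\chi_1,\dots,\chi_r\in[0,1]$ have conditional means at most $1/r$. Since $e^\chi\le1+2\chi$ on $[0,1]$, we have $\mathbb E\exp(\sum\chi_j)\le e^2$. Therefore
$$\mathbb P\Big\{\sum\chi_j>\Lambda/10\Big\}\le e^2B^{-10}.\tag{17}$$

Take $A=1$ and $h=2\bar H$. Apply (17) to the indicators of bad windows. Apply it also, within each window, to
$$\chi_k=\min\{1,\|\zeta_k\|/(5h)\}^\alpha,$$
whose conditional means are at most $(\bar\sigma/h)^\alpha\le1/T$. With probability at least $1-\delta/10-(N+1)e^2B^{-10}\ge1-\delta$, the following all hold:

- the event $\mathcal E$;
- at most $\Lambda/10$ windows are bad;
- $\sum\chi_k\le\Lambda/10$ in every window.

We work on this event.

**Best iterate.** Take $k$ from Lemma 6. By (3),
$$f(x_{k-J+1})-f^*\le\gamma\bar H\le9\Lambda^{21}r_K.$$

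**Selected output.** By (15), $n_j\le h$ throughout $[k-J,k]$. This range contains a whole window together with its starting time. So the window selected in (2), say $(a,a+T]$, satisfies $n_j\le h$ for $a\le j\le a+T$. In particular, $\|g_j\|\le2h$ at each of its steps.

The selected window need not be good, so we bound its noise directly. Since $T\ge3\Lambda$, one of its steps has $\chi_j\le1/30$. At that step, $\|\zeta_j\|\le5h/\sqrt{30}\le0.92h$, and hence $G_j\le2.92h$.

Since $L\gamma T\le M_*\le0.01h$, it follows that $G_j\le3h$ and $\|\zeta_j\|\le5h$ at every step of the window. The truncation in $\chi_j$ is thus inactive, and
$$\nu(a,a+T)\le(5h)^\alpha\Lambda/10+2M_*^\alpha\le(\Lambda h)^\alpha .$$

Sum (6) over the window with $z=x^*$. Using $|V_j|\le2NTh$, $\theta T=1/\Lambda$ and Lemma 2, we get
$$\sum_{j=a+1}^{a+T}F_j\le5NTh+Th+NT\Lambda^2h\le2NT\Lambda^2h .$$
By convexity and (3), $f(\hat x)-f^*\le2N\Lambda^2\gamma h\le108\Lambda^{30}r_K$. Solving for $K$ gives the stated oracle complexity. □

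**Proof of Theorem 2.** Take $A=2/\delta$. With probability at least $1-\delta/10-\delta/2$, the event $\mathcal E$ holds and every window is good. By Lemma 6, the energy is at most $\bar H$ at some time.

Applying (12) from that time onward, over at most $N$ windows, gives $H_{NT}\le\bar H+N\Lambda^5\bar Q=2\bar H$. Hence
$$f(x_{NT+1})-f^*\le2\gamma\bar H\le36\Lambda^{21}r_K/\delta.\qquad\square$$

## D Negative Result

**Proof of Theorem 3.** Put $W=1/(1-\beta)$, $\mu=4\varepsilon/R_0$ and
$$\pi=2^{\frac{\alpha+1}{\alpha-1}}(\mu/\sigma)^{\frac\alpha{\alpha-1}}=2^{\frac{3\alpha+1}{\alpha-1}}/S .$$
We must show $W\ge1/(144\pi)$. This is trivial if $\pi\ge1$, so assume $\pi<1$.

**Part 1: the instance.** We use the instance from Theorem 6 of Chezhegov and Gorbunov (2026). Let $f(0)=0$, $f'(x)=\min\{\mu,L\max\{x,0\}\}$, $x^*=0$ and $x_0=R_0$. On $[R_0,\infty)$ we have $f'=\mu$ and $f-f^*>\varepsilon$.

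The oracle returns $(2I_k/\pi-1)f'(x_k)$, where the $I_k$ are independent Bernoulli$(\pi)$ variables. It is unbiased, and its $\alpha$-central moment is at most $2^{\alpha+1}\pi^{1-\alpha}\mu^\alpha=\sigma^\alpha$.

Define $y_{-1}=0$ and
$$y_k=\beta y_{k-1}-1+2I_k/\pi\qquad(k\ge0).$$
Until the method leaves $[R_0,\infty)$, the momentum $m_k$ is a positive multiple of $y_k$. Let $C_k$ count the indices $0\le j\le k$ with $y_j\ge0$. Success requires $C_k>(k+1)/2$ for some $k$.

**Part 2: each rare sample is soon forgotten.** Let $\phi(y)=W\ln(1+\max\{y,0\}/W)$. There are three cases.

- If $I_k=1$, then $\phi(y_k)-\phi(y_{k-1})\le W\ln(1+2/(\pi W))\le\sqrt{2W/\pi}$.
- If $I_k=0$ and $y_k\ge0$, then $W+y_k=\beta(W+y_{k-1})$, so $\phi(y_k)\le\phi(y_{k-1})-1$.
- If $I_k=0$ and $y_k<0$, then $\phi(y_k)=0\le\phi(y_{k-1})$.

Since $\phi\ge0$ and $\phi(y_{-1})=0$, it follows that
$$C_k\le\big(1+\sqrt{2W/\pi}\big)\sum_{j=0}^kI_j\le3\sqrt{W/\pi}\,\sum_{j=0}^kI_j.$$

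**Final conclusion.** Success forces some running average of the $I_j$ to exceed $\frac16\sqrt{\pi/W}$. These averages form a nonnegative backward martingale with mean $\pi$. By Doob's maximal inequality, success has probability at most $6\sqrt{\pi W}$. If this probability is at least $1/2$, then $W\ge1/(144\pi)$. □
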